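# Beyond t-RIP: which measurements behave like Gaussian ones in noisy low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-tubal-rank tensor $\mathcal X_\star\in\mathbb R^{n\times n\times k}$ from noisy linear measurements. Sharp guarantees usually assume Gaussian measurements, whereas applications observe entries or transform coefficients, which may violate every restricted isometry property. For random targets of tubal rank $r$ proportional to $n$, we characterize the measurement operators that first-order algorithms cannot distinguish from rotation-invariant ones. The necessary and sufficient condition, which we call *scrambling*, is deterministic and is expressed through computable spectral norms. Every dense expander mask satisfies it, and so does a random subset of any orthonormal basis. For every scrambling projection we prove three consequences. Factorized gradient descent with small initialization has the same learning curve as under orthonormalized Gaussian measurements. Nuclear norm minimization with a small ridge term has the Gaussian phase transition. Finally, an iteration that does not know the rank attains the risk of the tangent-space oracle from any fixed factor more measurements than the $r(2n-r)k$ degrees of freedom.

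## 1 Introduction

Low-tubal-rank recovery asks for a tensor $\mathcal X_\star$ given $m$ measurements $y=\mathfrak M(\mathcal X_\star)+s$. Liu et al. (2026) analyze factorized gradient descent (FGD) when the rank $r$ is overestimated by $R$. They show that small initialization and early stopping give a nearly minimax error that does not depend on $R$.

Their theory assumes the tensor restricted isometry property (t-RIP). Their real-data experiments concern tensor completion, where t-RIP fails: a tensor supported on one missing entry has tubal rank one and is annihilated by $\mathfrak M$. The algorithm works nevertheless. This raises the question: ***which measurement operators behave like Gaussian ones, and can this be read off from the operator?***

We answer it for random targets of proportional rank. The main contributions are as follows.

**A characterization of the universality class.** Under any scrambling operator, the asymptotic behavior of first-order algorithms depends only on the spectrum of $\mathfrak M^*\mathfrak M$. Conversely, every operator with this behavior is scrambling (Theorem 1). In particular, FGD behaves identically in completion and in orthonormalized Gaussian sensing (Corollary 1).

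**One phase transition for all bases and expander masks.** The convex program has the Gaussian threshold for every scrambling projection (Theorem 2).

**Optimal sample size and error without the rank.** Any $m\ge(1+\varepsilon)r(2n-r)k$ scrambling measurements suffice for polynomial-time recovery with the oracle error constant (Theorem 3). This includes explicit deterministic sets of entries.

### 1.1 Related works

**Table 1.** Guarantees for low-rank recovery. Here $\kappa$ is a condition number and incoherence parameters are suppressed. The first five rows allow all ranks and deterministic targets, but their sample sizes exceed $n^2k$ when $r$ is proportional to $n$.

| method | measurements | sample size | error |
|---|---|---|---|
| Liu et al. (2026) | t-RIP | $O(nr^2k^2\kappa^8)$ | $O(\kappa^4)\times$ minimax |
| Lu et al. (2018) | random entries | $O(nrk\log^2 nk)$ | exact, noiseless |
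| Hariri (2026), Yan et al. (2026), $k=1$ | random entries | $O(nr\log n)$ | exact, noiseless |
| Gross (2011), $k=1$ | random part of any basis | $O(nr\log^2n)$ | exact, noiseless |
| Bhojanapalli and Jain (2014), $k=1$ | expander masks | $O(nr^2)$ | exact, noiseless |
| Theorem 3 | any scrambling projection | $(1+\varepsilon)r(2n-r)k$ | oracle risk |

**Phase transitions and universality.** The Gaussian threshold of nuclear norm minimization is given by Donoho, Gavish and Montanari (2013) and Amelunxen et al. (2014). Oymak and Tropp (2018) extend it to measurements with independent entries. The closest precedents for Theorem 1 are Dudeja, Lu and Sen (2023), Dudeja, Sen and Lu (2024), and Wang, Zhong and Fan (2024). They prove spectral universality for structured matrices and algorithms with *coordinatewise* nonlinearities. Low-rank algorithms multiply matrices and transform singular values, and they need a different condition. Our condition is a form of large operator entanglement (Zanardi, 2001) and is related to quantum expansion (Hastings, 2007). The use of small covariance to obtain asymptotic freeness is in the spirit of Bandeira, Boedihardjo and van Handel (2023).

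**Message passing.** The iteration in Section 3.4 is an orthogonal approximate message passing scheme (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019), with a denoiser fitted as in Blu and Luisier (2007). Romanov and Gavish (2018) and Xue et al. (2019) apply message passing to low-rank matrices. Maillard et al. (2024) study Bayes-optimal recovery at proportional rank from Gaussian data, using the free Fisher information that also appears in our proof.

## 2 Preliminaries

Throughout, $k$ is fixed, $n\to\infty$, $\mathbb V=\mathbb R^{n\times n\times k}$ and $N=n^2k$. Limits of random variables are in probability. Constants $c,C$ do not depend on $n$.

The t-product $*$ multiplies the Fourier slices of two tensors, and $\top$ conjugate-transposes each Fourier slice. The singular values of $\mathcal X$ are those of all its Fourier slices. Their maximum is $\|\mathcal X\|$, their sum is $k\|\mathcal X\|_*$, and their sum of squares is $k\|\mathcal X\|_F^2$. For $\mathcal X\in\mathbb V$, let $\mu_{\mathcal X}$ be the empirical law of the singular values and their negatives.

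For an odd function $\phi$, the *spectral map* $\phi(\mathcal X)$ applies $\phi$ to the singular values. If $\phi$ is Lipschitz, this map is Lipschitz in $\|\cdot\|_F$ with the same constant. For operators on $\mathbb V$ we write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\operatorname{Tr}$ for the operator norm, Hilbert–Schmidt norm and trace, and $\mathfrak I$ for the identity.

A *standard Gaussian tensor* has independent $\mathcal N(0,1/(nk))$ entries. The target is
$$\mathcal X_\star=\phi(\mathcal A_\star*\mathcal B_\star^\top),\qquad r/n\to\rho\in(0,1).$$
Here $\mathcal A_\star,\mathcal B_\star\in\mathbb R^{n\times r\times k}$ are independent standard Gaussian tensors, and $\phi$ is an odd polynomial that is positive on $(0,\infty)$. The choice $\phi(x)=x$ is the usual Gaussian factor model. Other choices give arbitrarily large condition numbers.

The next definition describes what an algorithm can compute from a self-adjoint operator $\mathfrak D$ on $\mathbb V$, such as a multiple of $\mathfrak M^*\mathfrak M$.

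**Definition 1 (Expressions).** Fix finitely many *types* $a=1,2,\dots$ with dimensions $n_a\le n$, where $n_1=n_2=n$ and each $n_a/n$ converges. A tensor of type $(a,b)$ has size $n_a\times n_b\times k$. *Generators* are finitely many independent standard Gaussian tensors of types $(a,b)$ with $a\ne b$. An *expression* is built from generators and identity tensors $\mathcal I_a$ of type $(a,a)$ by a finite sequence of the following operations, which does not depend on $n$:

- linear combinations, transposes and t-products that respect types;
- the map $\mathcal F\mapsto f(\mathfrak D)\mathcal F$, where $\mathcal F$ has type $(1,2)$ and $f$ is continuous.

Types 1 and 2 are the row and column indices. The other types are inner indices of factorizations. The target is an expression of type $(1,2)$.

## 3 Main results

### 3.1 Scrambling measurements

An operator $\mathfrak W$ on $\mathbb V$ has $k^2$ blocks $W_{ll'}(i,j;i',j')$, where $W_{ll'}$ maps frontal slice $l'$ to frontal slice $l$. Each block has two *rearrangements* as an $n^2\times n^2$ matrix. The first has rows $(i,i')$ and columns $(j,j')$. The second has rows $(i,j')$ and columns $(j,i')$. Define
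$$\|\mathfrak W\|_\square=\frac1n\max\{\|S\|:\ S\text{ is a rearrangement of a block of }\mathfrak W\}.$$
Rearranging preserves the Hilbert–Schmidt norm, so $\|\mathfrak W\|_\square\le\min\{\|\mathfrak W\|,\|\mathfrak W\|_{\rm HS}/n\}$.

**Definition 2 (Scrambling).** Let $\nu$ be a compactly supported probability measure. A bounded sequence of self-adjoint operators $\mathfrak D$ is *scrambling with spectrum $\nu$* if
$$\|f(\mathfrak D)-\nu(f)\mathfrak I\|_\square\to0$$
for every polynomial $f$, and hence for every continuous $f$. For an orthogonal projection $\mathfrak P$, this is the single condition $\|\mathfrak P-p\mathfrak I\|_\square\to0$. We call $p$ its *rate*.

We also allow random operators that are independent of the generators and satisfy the definition in probability. They reduce to the deterministic case by conditioning along almost surely convergent subsequences.

**Proposition 1.** *The following operators are scrambling.*

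1. *The projection onto a set of entries $\Omega$, at rate $p$, if and only if $\|\Omega^{(l)}-p\mathbf 1\mathbf 1^\top\|=o(n)$ for every frontal slice of the mask. For prime $n$, an example is $\Omega=\{(i,j,l):(i+j+l)^2\bmod n<pn\}$.*
2. *The operator $\sum_j\xi_j\langle\mathcal B_j,\cdot\rangle\mathcal B_j$, where $(\mathcal B_j)$ is any orthonormal basis of $\mathbb V$ and the $\xi_j$ are independent with law $\nu$.*
3. *Any bounded self-adjoint operator with Haar-distributed eigenvectors and limiting spectral law $\nu$.*

With Bernoulli $\xi_j$, item 2 covers random pixels and random Hadamard, cosine or wavelet coefficients. Item 3 covers Gaussian measurements. It also covers the *Gaussian projection*, by which we mean the projection onto the span of $\lfloor pN\rfloor$ independent Gaussian tensors.

### 3.2 Theoretical guarantees

**Theorem 1 (Universality).** *For expressions $\mathcal F,\mathcal K$ of the same type, there is a number $\Lambda_\nu(\mathcal F,\mathcal K)$ that depends only on their formulas, on $\nu$ and on the limits of $n_a/n$, with the following properties.*

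1. *If $\mathfrak D$ is scrambling with spectrum $\nu$, then $\frac1n\langle\mathcal F,\mathcal K\rangle\to\Lambda_\nu(\mathcal F,\mathcal K)$.*
2. *Let $\mathcal X,\mathcal X'$ be obtained from expressions of type $(1,2)$ by finitely many linear combinations, maps $f(\mathfrak D)$ and Lipschitz spectral maps. Then $\frac1n\langle\mathcal X,\mathcal X'\rangle$ and $\frac1n\|\mathcal X\|_*$ converge to constants that are the same for all scrambling operators with spectrum $\nu$.*
3. *Conversely, if a bounded sequence of self-adjoint operators satisfies the conclusion of part 1 for all expressions, then it is scrambling with spectrum $\nu$.*

We first apply this to the completion algorithm of Liu et al. (2026). Let $\mathcal X_\sigma=\mathcal X_\star+\sigma\mathcal G_0$, where $\mathcal G_0$ is an independent standard Gaussian tensor. The data are $\mathfrak P\mathcal X_\sigma$. With $\mathcal H_t=\mathfrak P(\mathcal X_\sigma-\mathcal L_t*\mathcal R_t^\top)$, FGD is
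$$\mathcal L_{t+1}=\mathcal L_t+\tfrac\eta p\,\mathcal H_t*\mathcal R_t,\qquad \mathcal R_{t+1}=\mathcal R_t+\tfrac\eta p\,\mathcal H_t^\top*\mathcal L_t .$$
It starts from $\alpha$ times independent standard Gaussian tensors of size $n\times R\times k$, where $R\le n$ and $R/n$ converges.

**Corollary 1 (Small initialization beyond t-RIP).** *Let $\mathfrak P$ and $\mathfrak P_{\rm val}$ be scrambling projections with orthogonal ranges and rates $p,p'$. Fix $\alpha,\eta,\sigma$ and $T$. For every $t\le T$, the recovery error, training loss and validation loss of FGD, each a squared Frobenius norm divided by $n$, converge to constants. These constants are the same as for two mutually orthogonal Gaussian projections of rates $p,p'$. If the limiting validation loss has a unique minimizer over $t\le T$, the early stopping time is also the same with probability tending to one.*

*Proof.* The operator $\mathfrak D=\mathfrak P+2\mathfrak P_{\rm val}$ is scrambling, and both projections are polynomials in it. Hence all iterates and residuals are expressions. ∎

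Next we locate the convex phase transition. Set $\delta(\rho)=\min_{\theta\ge0}\Delta(\theta)$, where
$$\Delta(\theta)=\rho(2-\rho)+\rho\theta^2+\frac{1-\rho}\pi\int_0^2\big(x\sqrt{1-\rho}-\theta\big)_+^2\sqrt{4-x^2}\,dx .$$
This is the Gaussian threshold. It satisfies $\delta(\rho)\le6\rho$.

**Theorem 2 (Phase transition).** *Let $\mathfrak P$ be a scrambling projection of rate $p\in(0,1)$. Let $\hat{\mathcal X}$ minimize $f_\beta(\mathcal X)=\|\mathcal X\|_*+\frac\beta2\|\mathcal X\|_F^2$ subject to $\mathfrak P\mathcal X=\mathfrak P\mathcal X_\star$.*

1. *If $p>\delta(\rho)$, then $\|\hat{\mathcal X}-\mathcal X_\star\|_F/\|\mathcal X_\star\|_F\to0$ for every sufficiently small fixed $\beta>0$.*
2. *If $p<\delta(\rho)$, then for every sufficiently small $\beta\ge0$, this ratio exceeds a positive constant with probability tending to one.*

**Remark 1 (Comparison with Donoho, Gavish and Montanari, 2013).** That paper cites experiments in which entrywise sampling has a different transition. Theorem 2 shows that the locations coincide in the limit, when success means vanishing relative error. Exact recovery cannot follow from scrambling alone, since deleting one row of a mask preserves the condition.

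**Remark 2 (Scope).** The results concern random targets of proportional rank, fixed $k$, and iteration counts that do not grow with $n$. Corollary 1 treats the asymmetric factorization. It identifies two learning curves and does not by itself bound them. The converse in Theorem 1 concerns the class of all expressions, not any single algorithm.

### 3.3 Proof sketch

The derivative of an expression is a sum of products of two kinds of operators: functions of $\mathfrak D$, and *local* operators such as $\mathcal H\mapsto\mathcal A*\mathcal H*\mathcal B$. The proof has three phases.

**I. Two Gaussian estimates.** Suppose that $\|\mathfrak W\|_\square$ is small. Placing $\mathfrak W$ between two correlated Gaussian multiplications gives an operator with small mean. Composing $\mathfrak W$ with one Gaussian multiplication and any bounded operator keeps the norm $\|\cdot\|_\square$ small.

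**II. Propagation.** The first estimate controls the mean, and the second the fluctuation, of an alternating product of centered functions of $\mathfrak D$ and centered local operators. By induction, all such products are small in $\|\cdot\|_\square$, even though the local operators themselves depend on $\mathfrak D$.

**III. A closed recursion.** Gaussian integration by parts writes the mean of an expression in terms of products of lower degree. By Phase II, the resulting recursion sees $\mathfrak D$ only through $\nu$.

### 3.4 Optimal recovery without knowing the rank

For a probability measure $\mu$ and a polynomial $\psi$, define
$$\operatorname{div}_\mu\psi=\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\mu(x)\,d\mu(y).$$
Fix a degree $D$, set $\mathcal X_0=0$, and iterate
$$\mathcal Y_t=\mathcal X_t+p^{-1}\mathfrak P(\mathcal X_\sigma-\mathcal X_t),\qquad \mathcal X_{t+1}=\mathcal Y_t-\psi_t(\mathcal Y_t).$$
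Here $\psi_t$ minimizes $\int\psi^2d\mu_{\mathcal Y_t}$ over odd polynomials of degree at most $D$ with $\operatorname{div}_{\mu_{\mathcal Y_t}}\psi=1$. Let $q_t$ be the minimum. The output at time $T$ is
$$\hat{\mathcal X}_T=\mathcal Y_T-\frac{\hat w_T}{q_T}\psi_T(\mathcal Y_T),\qquad \hat w_T=\sigma^2+\frac{1-p}{p^2n}\|\mathfrak P(\mathcal X_\sigma-\mathcal X_T)\|_F^2 .$$
Each step uses one application of $\mathfrak P$, $O(D)$ t-products and a linear system of size at most $D$. It uses neither a t-SVD nor the rank.

**Theorem 3 (Optimal recovery).** *Let $d=\rho(2-\rho)$ and $\sigma>0$. Let $\mathfrak P$ be a scrambling projection of rate $p\in(d,1)$. For every $\varepsilon>0$, and all sufficiently large fixed $D$ and $T$,*
$$\lim_{n\to\infty}\frac1n\|\hat{\mathcal X}_T-\mathcal X_\star\|_F^2\le\sigma^2\,\frac{d(1-d)}{p-d}+\varepsilon .$$

**Remark 3 (Sample complexity).** Tensors of tubal rank $r$ have $d_r=r(2n-r)k$ degrees of freedom, and $d_r/N\to d$. The condition $p>d$ is therefore the parameter count. It is strictly weaker than the convex condition $p>\delta(\rho)$. For noiseless data, adding a small artificial noise gives any prescribed relative accuracy.

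**Remark 4 (Recovery error).** Suppose that an oracle reveals the tangent space at $\mathcal X_\star$. Under a Gaussian projection of rank $m$, the formula for the mean of an inverse Wishart matrix shows that least squares on this space has risk $\frac{\sigma^2}{nk}\cdot\frac{d_r(N-d_r-1)}{m-d_r-1}$. After division by $n$, this converges to the bound in Theorem 3.

**Remark 5 (Comparison with Liu et al., 2026).** In their normalization, measurement tensors have squared norm about $N$, and our noise variance becomes $\varsigma^2=n\sigma^2$. Theorem 3 then gives squared error $(1-d)\varsigma^2d_r/(m-d_r)$, up to $\varepsilon n$. Their bound for FGD is $C\kappa^4\varsigma^2nrk/m$, under a t-RIP condition that calls for a number of measurements quadratic in $r$.

## 4 Conclusion

For random targets of proportional tubal rank, one deterministic condition decides whether a measurement operator behaves like a rotation-invariant one. It explains why FGD with small initialization acts in completion as it does in sensing. It also yields explicit masks that permit recovery at the parameter count with the oracle error. Small ranks, deterministic targets and conditions for exact recovery are not addressed here.

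## References

- Amelunxen, Lotz, McCoy, Tropp (2014). Living on the edge. *Inf. Inference*.
- Anderson, Guionnet, Zeitouni (2010). *An Introduction to Random Matrices*.
- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- Bhojanapalli, Jain (2014). Universal matrix completion. *ICML*.
- Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- Blu, Luisier (2007). The SURE-LET approach to image denoising. *IEEE Trans. Image Process.*
- Donoho, Gavish, Montanari (2013). The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*.
- Dudeja, Lu, Sen (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*
- Dudeja, Sen, Lu (2024). Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory*.
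- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh. *GAFA Seminar*.
- Gross (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*.
- Haagerup, Larsen (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*
- Hariri (2026). Optimal matrix completion. arXiv:2611.40571.
- Hastings (2007). Random unitaries give quantum expanders. *Phys. Rev. A*.
- Liu, Geng, Wang, Tang, Han, Wang (2026). The power of small initialization in noisy low-tubal-rank tensor recovery. arXiv:2603.02729.
- Lu, Feng, Lin, Yan (2018). Exact low tubal rank tensor recovery from Gaussian measurements. arXiv:1806.02511.
- Ma, Ping (2017). Orthogonal AMP. *IEEE Access*.
- Maillard, Troiani, Martin, Krzakala, Zdeborová (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*.
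- Mingo, Speicher (2017). *Free Probability and Random Matrices*.
- Oymak, Tropp (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference*.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rangan, Schniter, Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory*.
- Romanov, Gavish (2018). Near-optimal matrix recovery from random linear measurements. *PNAS*.
- Wang, Zhong, Fan (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*
- Xue, Yuan, Ma, Ma (2019). TARM: a turbo-type algorithm for affine rank minimization. *IEEE Trans. Signal Process.*
- Yan, Cao, Tong, Zhang, Lu, Hu, Zhou (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- Zanardi (2001). Entanglement of quantum evolutions. *Phys. Rev. A*.

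## A Organization of Appendix

Section B collects notation and Gaussian tools. Sections C, D and E prove Theorems 1, 2 and 3. Section F proves Lemmas 2 and 5 and Proposition 1.

## B Additional preliminaries

We pad all tensors with zeros, so that they lie in $\mathbb V$. Let $g$ be the collection of generators, and let $g',\tilde g$ be independent copies. Set $g_u=ug+\sqrt{1-u^2}\,\tilde g$. For a polynomial map $F$, write $\dot F(g)=\nabla F(g)[g']$. We use three standard facts.

- **(G1)** For convex $\Psi$, $\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi(\frac\pi2\dot F)$ (Maurey–Pisier; see Pisier, 1986).
- **(G2)** For real-valued $F,K$, $\operatorname{Cov}(F,K)=\int_0^1\mathbb E[\dot F(g_u)\dot K(g)]\,du$. In particular, $\operatorname{Var}F\le\mathbb E\dot F^2$.
- **(G3)** Increasing the covariance of a centered Gaussian vector does not decrease the mean of a convex function of it.

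The letter $M$ denotes nonnegative random variables whose moments of each order are bounded uniformly in $n$ and $u$.

**Lemma 1.** *Let $\mathfrak D$ be any bounded sequence of self-adjoint operators. Every expression satisfies $\|\mathcal F\|+\|\nabla\mathcal F\|\le M$, where the derivative is measured between Frobenius norms. Its covariance is at most $(C/n)\mathfrak I$. If it has type $(a,b)$ with $a\neq b$, then $\mathbb E\mathcal F=0$.*

*Proof.* Choose a sign $\epsilon_a$ for each type, and multiply every generator of type $(a,b)$ by $\epsilon_a\epsilon_b$. This preserves the law of $g$ and multiplies every expression of type $(a,b)$ by $\epsilon_a\epsilon_b$. The last claim follows.

We prove the first claim by induction on the formula. It holds for generators and identities, and it is preserved by sums, transposes and products. If $\mathcal F=f(\mathfrak D)\mathcal F'$, then $\|\nabla\mathcal F\|\le C\|\nabla\mathcal F'\|$ and $\mathbb E\mathcal F=0$. Given $g$, the tensor $\dot{\mathcal F}$ is Gaussian with covariance at most $\|\nabla\mathcal F\|^2/(nk)$. By (G1) and (G3),
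$$\mathbb E\|\mathcal F\|^j\le(\pi/2)^j\,\mathbb E\|\nabla\mathcal F\|^j\,\mathbb E\|\mathcal G\|^j\le C_j,$$
where $\mathcal G$ is a standard Gaussian tensor. The covariance bound follows from (G2). ∎

An *elementary operator* has the form $\mathcal H\mapsto\mathcal A*\mathcal H*\mathcal B$ or $\mathcal H\mapsto\mathcal A*\mathcal H^\top*\mathcal B$. A *local operator* from one pair of types to another is a finite sum of elementary operators whose coefficients are expressions of matching types. Compositions and adjoints of local operators are local. We also define the partial trace
$$\operatorname{ptr}\mathfrak W=\frac1{nk}\sum_{e}\mathfrak W(e)*e^\top,$$
where $e$ runs over the coordinate basis of $\mathbb V$.

**Lemma 2.** *Let $\mathfrak W,\mathfrak W'$ be deterministic operators. Let each of $\mathfrak Z,\mathfrak Z'$ be left or right multiplication by a centered Gaussian tensor with covariance at most $\mathfrak I/n$. The two tensors may be correlated. Then:*

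1. *For elementary $\mathfrak L$, both $\|\mathfrak L\mathfrak W\|_\square$ and $\|\mathfrak W\mathfrak L\|_\square$ are at most $C\|\mathcal A\|\|\mathcal B\|\|\mathfrak W\|_\square$.*
2. *$|\operatorname{Tr}\mathfrak W|\le N\|\mathfrak W\|_\square$ and $\|\operatorname{ptr}\mathfrak W\|_F\le C\sqrt n\,\|\mathfrak W\|_\square$.*
3. *$\|\mathbb E[\mathfrak Z\mathfrak W\mathfrak Z']\|_{\rm HS}\le Cn\|\mathfrak W\|_\square$.*
4. *$\mathbb E\|\mathfrak W\mathfrak Z\mathfrak W'\|_\square\le C\|\mathfrak W\|_\square^{1/2}\|\mathfrak W\|^{1/2}\|\mathfrak W'\|$.*

## C Proof of Theorem 1

In Sections C.1–C.3, $\mathfrak D$ is scrambling with spectrum $\nu$.

### C.1 Alternating products

Call a local operator from type $(1,2)$ to itself *centered* if $\|\mathbb E\mathfrak L\|_{\rm HS}=o(n)$. A *core* of length $q\ge1$ is a product
$$\mathfrak C=f_1(\mathfrak D)\,\mathfrak L_1\,f_2(\mathfrak D)\cdots\mathfrak L_{q-1}\,f_q(\mathfrak D),$$
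where every $\mathfrak L_j$ is centered and every $\nu(f_j)=0$. A *reduced word* is a core with an arbitrary local operator on each side.

**Lemma 3.** *Every reduced word $\mathfrak W$ satisfies $\mathbb E\|\mathfrak W\|_\square\to0$.*

*Proof.* If $\mathbb E\xi\to0$ and $0\le\xi\le M$, then Cauchy–Schwarz gives $\mathbb E[M\xi^{1/2}]\to0$ and $\mathbb E[M\xi]\to0$. By Lemma 2(1), it therefore suffices to treat cores. We use induction on $q$. The case $q=1$ is Definition 2, so let $q\ge2$.

By the product rule, the derivative $\dot{\mathfrak L}$ of a local operator is a finite sum of terms $\mathfrak Z\mathfrak L'$. Here $\mathfrak L'$ is elementary and does not involve $g'$. The factor $\mathfrak Z$ is multiplication by a tensor that is centered Gaussian given $(g,\tilde g)$, with covariance at most $M/n$.

*The mean.* Apply (G2) entrywise to $\mathfrak L_1$ and the product of the factors after it. Then $\mathbb E\mathfrak C$ equals
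$$f_1(\mathfrak D)\,(\mathbb E\mathfrak L_1)\,\mathbb E[f_2(\mathfrak D)\cdots f_q(\mathfrak D)]+\sum_{j=2}^{q-1}\int_0^1\mathbb E\big[f_1(\mathfrak D)\,\dot{\mathfrak L}_1(g_u)\,\mathfrak C_j\,\dot{\mathfrak L}_j(g)\,\mathfrak C_j'\big]du,$$
where $\mathfrak C_j,\mathfrak C_j'$ are shorter cores evaluated at $g$. The first term has Hilbert–Schmidt norm $o(n)$, since $\mathfrak L_1$ is centered. In the other terms, integrate over $g'$ first. Lemma 2(1) and 2(3) bound the Hilbert–Schmidt norm by $n\,\mathbb E[M\|\mathfrak C_j\|_\square]=o(n)$. Hence $\|\mathbb E\mathfrak C\|_\square\to0$.

*The fluctuation.* The derivative $\dot{\mathfrak C}$ is a finite sum of terms $\mathfrak C'\mathfrak Z\mathfrak W'$. Here $\mathfrak C'$ is a shorter core, $\|\mathfrak W'\|\le M$, and neither involves $g'$. By (G1) and Lemma 2(4),
$$\mathbb E\|\mathfrak C-\mathbb E\mathfrak C\|_\square\le\sum\mathbb E\big[M\|\mathfrak C'\|_\square^{1/2}\big]\to0 .\qquad∎$$

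### C.2 Proof of part 1

The *degree* of an expression is its formal degree in the generators. The degree of an elementary operator is $\deg\mathcal A+\deg\mathcal B$. We prove the following by induction on $\ell$, for all finite families of generators at once.

> **(H$_\ell$)** Every expression $\mathcal A$ of type $(a,a)$ and degree at most $\ell$ satisfies $\|\mathbb E\mathcal A-\tau(\mathcal A)\mathcal I_a\|_F=o(\sqrt n)$. The number $\tau(\mathcal A)$ is *universal*: it depends only on the formula, on $\nu$ and on the dimension ratios.

The case $\ell=0$ is immediate. Assume (H$_{\ell-1}$).

**Step 1: local operators.** Let $\mathfrak L$ be elementary from type $(a,b)$ to itself, with $a\ne b$ and degree less than $\ell$. Write $\mathfrak I_{ab}$ for the identity on that type. We claim that
$$\|\mathbb E\mathfrak L-c(\mathfrak L)\mathfrak I_{ab}\|_{\rm HS}=o(n),\tag{1}$$
where $c(\mathfrak L)=\tau(\mathcal A)\tau(\mathcal B)$ for $\mathcal A*\mathcal H*\mathcal B$, and $c(\mathfrak L)=0$ for $\mathcal A*\mathcal H^\top*\mathcal B$.

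By Lemma 1, the cross-covariance matrix of $\mathcal A$ and $\mathcal B$ has operator norm $O(1/n)$, and hence Hilbert–Schmidt norm $O(1)$. Replacing $\mathcal A,\mathcal B$ by their means therefore changes $\mathbb E\mathfrak L$ by $O(1)$ in that norm. In the transposed case, $\mathcal A$ has type $(a,b)$ and mean zero. In the other case, (1) follows from (H$_{\ell-1}$) and the identity $\|A\otimes B\|_{\rm HS}=\|A\|_F\|B\|_F$. By linearity, (1) extends to local operators.

**Step 2: words.** A *word* is a product $\mathfrak L_0f_1(\mathfrak D)\mathfrak L_1\cdots f_q(\mathfrak D)\mathfrak L_q$ with local $\mathfrak L_j$ and $q\ge0$. Suppose that it maps type $(a,b)$ to itself, with $a\ne b$, and has total degree less than $\ell$.

Split each $f_j$ as $(f_j-\nu(f_j))+\nu(f_j)$. Using (1), split each inner $\mathfrak L_j$ into a centered operator and a universal scalar. In the expansion, the term with no scalar factor is a reduced word. In every other term, neighboring factors merge, which gives a word with smaller $q$ and no larger degree. By induction on $q$, the word is a sum of reduced words and one local operator, whose formula is universal. Lemma 3 and (1) give
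$$\|\mathbb E\mathfrak W-c(\mathfrak W)\mathfrak I_{ab}\|_\square\to0\tag{2}$$
for every such word $\mathfrak W$, with $c(\mathfrak W)$ universal.

**Step 3: the recursion.** By linearity, it suffices to treat an expression $\mathcal A$ of degree $\ell$ that contains no sums. It is a product of generators, tensors $f(\mathfrak D)\mathcal F'$ and their transposes. Separating the first factor gives $\mathcal A=\mathcal F*\mathcal K^\top$, where $\mathcal F,\mathcal K$ have type $(a,b)$ with $b\ne a$. Since $\mathbb E\mathcal F=0$, (G2) gives
$$\mathbb E[\mathcal F*\mathcal K^\top]=\int_0^1\operatorname{ptr}\mathbb E\big[\nabla\mathcal F(g_u)\,\nabla\mathcal K(g)^*\big]\,du .\tag{3}$$
By the chain rule, the operator in brackets is a sum of words of degree at most $\ell-2$ in the generators $(g,\tilde g)$. So (2) applies for each $u$, with a universal constant $c(u)$.

Now $\operatorname{ptr}\mathfrak I_{ab}=(n_b/n)\mathcal I_a$. Lemma 2(2) and dominated convergence prove (H$_\ell$), with $\tau(\mathcal A)=\lim(n_b/n)\int_0^1c(u)\,du$.

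Finally, $\langle\mathcal F,\mathcal K\rangle=\langle\mathcal I_a,\mathcal F*\mathcal K^\top\rangle$ for any expressions of type $(a,b)$. After division by $n$, its mean has a universal limit, and its variance is $O(n^{-2})$ by Lemma 1. ∎

### C.3 Proof of part 2

Fix two scrambling sequences with spectrum $\nu$. Call $\mathcal X$ *approximable* if, for every $\varepsilon>0$, there is one expression $\mathcal F$ with $\limsup\frac1n\mathbb E\|\mathcal X-\mathcal F\|_F^2\le\varepsilon$ for both sequences. Linear combinations and the maps $f(\mathfrak D)$ preserve this property.

Let $\mathcal F$ be an expression of type $(1,2)$. By part 1 and Lemma 1, the moments of $\mu_{\mathcal F}$ converge to universal constants, in probability and in mean. Since $\|\mathcal F\|\le C$ with probability at least $1/2$, these constants are the moments of a compactly supported law $\mu$. Hence $\int h\,d\mu_{\mathcal F}\to\int h\,d\mu$, in probability and in mean, for every continuous $h$ of polynomial growth.

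Given a Lipschitz spectral map $\varphi$, take $h=(\varphi-\psi)^2$, where $\psi$ is an odd polynomial close to $\varphi$ on the support of $\mu$. This shows that $\varphi(\mathcal F)$ is approximable. As $\varphi$ is Lipschitz in $\|\cdot\|_F$, it preserves approximability.

Inner products of approximable tensors therefore have the same limits for both sequences. The same holds for nuclear norms, because $\frac1n\|\mathcal F\|_*=\int|x|\,d\mu_{\mathcal F}$ and $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. ∎

### C.4 Proof of part 3

Let $\mathfrak W=f(\mathfrak D)$ with $\nu(f)=0$. Take generators $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of type $(1,2)$, and set
$$\mathcal K=(\mathfrak W\mathcal G_1)*(\mathfrak W\mathcal G_2)^\top*(\mathfrak W\mathcal G_3),$$
$$\mathcal F_1=\mathfrak W(\mathcal G_1*\mathcal G_2^\top*\mathcal G_3),\qquad\mathcal F_2=\mathfrak W(\mathcal G_3*\mathcal G_2^\top*\mathcal G_1).$$
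Pass to Fourier slices. The Fourier entries $z_e$ of a generator satisfy $\mathbb E z_e\overline{z_{e'}}=\delta_{ee'}/n$. Each generator occurs once in $\mathcal K$ and once in $\mathcal F_j$, so there is only one Gaussian pairing. With $W$ running over the $k^2$ Fourier blocks of $\mathfrak W$,
$$\frac1n\mathbb E\langle\mathcal F_1,\mathcal K\rangle=\frac1{kn^4}\sum_W\sum\overline{W(i,j;i',j')}\,W(i,h;i',h')\,\overline{W(o,h;o',h')}\,W(o,j;o',j').$$
The inner sum, over all eight indices, is $\|SS^*\|_{\rm HS}^2$ for the first rearrangement $S$ of $W$. The same calculation for $\mathcal F_2$ gives the second rearrangement.

The Fourier blocks and the original blocks are fixed linear combinations of one another, and $\|S\|^4\le\|SS^*\|^2_{\rm HS}\le Cn^2\|S\|^2$. So both expectations tend to zero if and only if $\|\mathfrak W\|_\square\to0$.

Applying this to a scrambling sequence, which exists by Proposition 1, gives $\Lambda_\nu(\mathcal F_j,\mathcal K)=0$. For any sequence with these limits, Lemma 1 upgrades convergence in probability to convergence in mean. Hence $\|\mathfrak W\|_\square\to0$. ∎

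## D Proof of Theorem 2

Inequalities between random quantities in this section hold with probability tending to one. The nonzero singular values of $\mathcal X_\star$ lie in a fixed interval $[s_0,C]$ with $s_0>0$, by the standard bounds on the extreme singular values of Gaussian matrices. For $0\le\beta\le1$, the subgradient inequality gives
$$f_\beta(\mathcal X_\star)-f_\beta(\mathcal X)\le C\sqrt n\,\|\mathcal X-\mathcal X_\star\|_F\quad\text{for all }\mathcal X.\tag{4}$$

### D.1 A universal penalized problem

For $\beta,\lambda>0$, let $\hat{\mathcal X}_\lambda$ minimize
$$F_\lambda(\mathcal X)=f_\beta(\mathcal X)+\tfrac1{2\lambda}\|\mathfrak P(\mathcal X-\mathcal X_\star)\|_F^2 .$$
It is the fixed point of
$$\mathcal X\mapsto(1+\lambda\beta)^{-1}\operatorname{soft}_\lambda\big(\mathcal X-\mathfrak P(\mathcal X-\mathcal X_\star)\big),$$
where $\operatorname{soft}_\lambda$ soft-thresholds the singular values. This map contracts by the factor $(1+\lambda\beta)^{-1}$, which does not depend on $n$. By Theorem 1(2), the limits of $\frac1n\|\hat{\mathcal X}_\lambda-\mathcal X_\star\|_F^2$ and $\frac1n\min F_\lambda$ are therefore the same as for the Gaussian projection.

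### D.2 Gaussian estimates

Write the skinny t-SVD as $\mathcal X_\star=\mathcal U*\mathcal S*\mathcal V^\top$, and set $\mathcal H_\perp=(\mathcal I-\mathcal U*\mathcal U^\top)*\mathcal H*(\mathcal I-\mathcal V*\mathcal V^\top)$. The subdifferential of $\|\cdot\|_*$ at $\mathcal X_\star$ is
$$\mathsf K=\{\mathcal U*\mathcal V^\top+\mathcal H_\perp:\|\mathcal H_\perp\|\le1\}.$$
For an independent standard Gaussian tensor $\mathcal G$,
$$\operatorname{dist}^2(\mathcal G,\theta\mathsf K)=\|\mathcal G-\mathcal G_\perp-\theta\,\mathcal U*\mathcal V^\top\|_F^2+\|\operatorname{soft}_\theta(\mathcal G_\perp)\|_F^2 .$$
The law of this quantity does not depend on $\mathcal X_\star$. The quarter-circle law gives $\frac1n\operatorname{dist}^2(\mathcal G,\theta\mathsf K)\to\Delta(\theta)$. These functions are convex in $\theta$ and $\Delta$ is coercive, so the minima converge to $\delta=\delta(\rho)$. Both limits also hold in mean.

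For a closed subset $S$ of the unit sphere, put $\omega(S)=n^{-1/2}\,\mathbb E\max_{\mathcal H\in S}\langle\mathcal G,\mathcal H\rangle$. Gordon's (1988) inequality states that an $m\times N$ matrix $\Gamma$ with independent $\mathcal N(0,1)$ entries satisfies
$$\min_{\mathcal H\in S}\|\Gamma\mathcal H\|\ge\sqrt{m-1}-\sqrt N\omega(S)-x$$
with probability at least $1-e^{-x^2/2}$. Since $\|\Gamma\|\le3\sqrt N$, a Gaussian projection of rate $p$ satisfies
$$\limsup\omega(S)<\sqrt p\quad\Longrightarrow\quad\min_{\mathcal H\in S}\|\mathfrak P\mathcal H\|_F\ge c .\tag{5}$$

### D.3 Case 1: $p>\delta$

Let $S$ consist of the unit tensors whose inner product with every element of $\partial f_\beta(\mathcal X_\star)=\mathsf K+\beta\mathcal X_\star$ is nonpositive. If $\theta$ minimizes $\Delta$, then
$$\omega(S)\le n^{-1/2}\,\mathbb E\operatorname{dist}\big(\mathcal G,\theta(\mathsf K+\beta\mathcal X_\star)\big)\le\sqrt\delta+C\beta+o(1).$$
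Thus (5) applies for small $\beta$.

For the Gaussian projection, let $\mathcal H=\hat{\mathcal X}_\lambda-\mathcal X_\star$. Optimality and (4) give
$$\tfrac1{2\lambda}\|\mathfrak P\mathcal H\|_F^2\le f_\beta(\mathcal X_\star)-f_\beta(\hat{\mathcal X}_\lambda)\le C\sqrt n\|\mathcal H\|_F .$$
The first inequality places $\mathcal H$ in the cone over $S$. Then (5) gives $\|\mathcal H\|_F\le C\lambda\sqrt n$, with $C$ independent of $\lambda$.

By Section D.1, the same bound holds for every scrambling projection. Strong convexity, the feasibility of $\hat{\mathcal X}$ and (4) now give
$$\tfrac\beta2\|\hat{\mathcal X}-\hat{\mathcal X}_\lambda\|_F^2\le F_\lambda(\hat{\mathcal X})-F_\lambda(\hat{\mathcal X}_\lambda)\le f_\beta(\mathcal X_\star)-f_\beta(\hat{\mathcal X}_\lambda)\le C\lambda n .$$
Since $\lambda$ is arbitrary, part 1 follows.

### D.4 Case 2: $p<\delta$

Let $S=\{\mathcal Y/\|\mathcal Y\|_F:\mathcal Y\in\mathsf K\}$. The identity
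$$\langle\mathcal G,\mathcal Y\rangle_+^2/\|\mathcal Y\|_F^2=\|\mathcal G\|_F^2-\min_{\theta\ge0}\|\mathcal G-\theta\mathcal Y\|_F^2$$
gives $\omega(S)\le\sqrt{1-\delta}+o(1)$. For the Gaussian projection, apply (5) to $\mathfrak I-\mathfrak P$, whose rate is $1-p$. Since $\|\mathcal Y\|_F\ge\sqrt r$ on $\mathsf K$, we get $\min_{\mathcal Y\in\mathsf K}\|(\mathfrak I-\mathfrak P)\mathcal Y\|_F\ge c\sqrt n$. By the minimax theorem, there is a nonzero $\mathcal H\in\ker\mathfrak P$ with
$$\max_{\mathcal Y\in\mathsf K}\langle\mathcal Y,\mathcal H\rangle=\langle\mathcal U*\mathcal V^\top,\mathcal H\rangle+\|\mathcal H_\perp\|_*\le-c\sqrt n\|\mathcal H\|_F .$$

Set $\mathcal L=\mathcal U*\mathcal S^{1/2}$, $\mathcal R=\mathcal V*\mathcal S^{1/2}$, $\mathcal A=\mathcal H*\mathcal V*\mathcal S^{-1/2}$ and $\mathcal B=(\mathcal I-\mathcal V*\mathcal V^\top)*\mathcal H^\top*\mathcal U*\mathcal S^{-1/2}$. Then
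$$\mathcal X_\star+\mathcal H=(\mathcal L+\mathcal A)*(\mathcal R+\mathcal B)^\top-\mathcal A*\mathcal B^\top+\mathcal H_\perp .$$
Apply $\|\mathcal P*\mathcal Q^\top\|_*\le\frac12(\|\mathcal P\|_F^2+\|\mathcal Q\|_F^2)$ to the first two terms. This gives
$$\|\mathcal X_\star+\mathcal H\|_*\le\|\mathcal X_\star\|_*-c\sqrt n\|\mathcal H\|_F+\|\mathcal H\|_F^2/s_0 .$$
Scale $\mathcal H$ to have norm $cs_0\sqrt n/2$. For a sufficiently small $\beta=\beta_0>0$, we obtain $\min F_\lambda\le\|\mathcal X_\star\|_*-3c_1n$, with $c_1>0$ independent of $\lambda$.

By Section D.1, every scrambling projection satisfies $\min F_\lambda\le\|\mathcal X_\star\|_*-2c_1n$. In particular, $\|\hat{\mathcal X}_\lambda\|_F^2\le Cn$ and $\|\mathfrak P(\hat{\mathcal X}_\lambda-\mathcal X_\star)\|_F^2\le C\lambda n$. For small $\lambda$, the feasible tensor $\mathcal X'=\hat{\mathcal X}_\lambda-\mathfrak P(\hat{\mathcal X}_\lambda-\mathcal X_\star)$ therefore has $f_{\beta_0}(\mathcal X')\le\|\mathcal X_\star\|_*-c_1n$.

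Hence $f_\beta(\hat{\mathcal X})\le f_\beta(\mathcal X_\star)-c_1n$ for every $0\le\beta\le\beta_0$. Inequality (4) proves part 2. ∎

## E Proof of Theorem 3

Let $\mu_\star$ be the limit of $\mu_{\mathcal X_\star}$. It is compactly supported and has mass $1-\rho$ at zero. For $w>0$, let $\mu_w$ be the free convolution of $\mu_\star$ with the semicircle law of variance $w$. It has a bounded density (Biane, 1997). It is the limit of $\mu_{\mathcal X_\star+\sqrt w\mathcal G}$ for an independent standard Gaussian tensor $\mathcal G$, by asymptotic freeness in each Fourier slice and Haagerup and Larsen (2000).

### E.1 State evolution

First suppose that the polynomials $\psi_t$ are deterministic. Set
$$\mathfrak Q=\mathfrak I-\mathfrak P/p,\qquad\mathcal F_t=\mathcal X_t-\mathcal X_\sigma,\qquad\mathcal E_t=\mathfrak Q\mathcal F_t .$$
Then $\mathcal Y_t=\mathcal X_\sigma+\mathcal E_t$, and all these tensors are expressions. Put $v_t=\lim\frac1n\|\mathcal E_t\|_F^2$ and $w_t=\sigma^2+v_t$.

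**Lemma 4.** *Suppose that $\operatorname{div}_{\mu_{w_j}}\psi_j=1$ for all $j<t$. Then inner products of t-product polynomials in $(g,\mathcal E_t)$, divided by $n$, have the same limits as for $(g,\sqrt{v_t}\,\mathcal G)$ with a new generator $\mathcal G$. In particular, $\mu_{\mathcal Y_t}\to\mu_{w_t}$. Moreover, $\frac1n\langle\mathcal E_t,\mathcal F_t\rangle\to0$.*

*Proof.* We use induction on $t$. Let $\mathfrak J_j$ be the derivative of $\mathcal Y\mapsto\mathcal Y-\psi_j(\mathcal Y)$ at $\mathcal Y_j$. It is a local operator.

For the derivative of the monomial $x^{2h+1}$, the constant in (1) is $\sum_{i=0}^hm_{2i}m_{2h-2i}$, where $m_i$ are the limiting moments of $\mu_{\mathcal Y_j}$. The odd moments vanish, so this sum equals $\operatorname{div}_{\mu_{w_j}}x^{2h+1}$. Hence $\mathfrak J_j$ is centered for $j<t$.

The chain rule gives
$$\nabla\mathcal E_0=-\mathfrak Q\nabla\mathcal X_\sigma,\qquad\nabla\mathcal E_{j+1}=\mathfrak Q\mathfrak J_j\nabla\mathcal E_j+\mathfrak Q(\mathfrak J_j-\mathfrak I)\nabla\mathcal X_\sigma .$$
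Note that $\mathfrak Q$ is a core of length one. So for $j\le t$, the derivative of $\mathcal E_j$ in any generator is a sum of terms $\mathfrak C\mathfrak L$, with $\mathfrak C$ a core and $\mathfrak L$ local.

Next, every product $\mathfrak C\mathfrak L\mathfrak C'$ of two cores and a local operator is a scalar plus reduced words. To see this, split $\mathfrak L$ into a centered part and a scalar. The centered part gives a core. In $\mathfrak C\mathfrak C'$, split the product of the two adjacent functions of $\mathfrak P$ in the same way. The centered part again gives a core. The scalar part gives one of three things:

- a scalar, if both cores have length one;
- a reduced word, if exactly one does;
- a product of the original form with shorter cores, otherwise.

Induction on the length proves the assertion.

Let $\mathcal K$ be a t-product polynomial of type $(1,2)$ in $(g,\mathcal E_j)$, with $j\le t$. Let $\partial\mathcal K$ be its partial derivative in $\mathcal E_j$, which is local. Then $\nabla\mathcal K$ equals $\partial\mathcal K\,\nabla\mathcal E_j$ plus local operators. By (G2), Lemma 3 and Lemma 2(2),
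$$\frac1n\mathbb E\langle\mathcal E_t,\mathcal K\rangle=\frac1N\int_0^1\mathbb E\operatorname{Tr}\big[\nabla\mathcal E_t(g_u)\nabla\mathcal K(g)^*\big]du\ \to\ v_{tj}\,c(\partial\mathcal K),\tag{6}$$
where $v_{tj}$ does not depend on $\mathcal K$. The choice $\mathcal K=\mathcal E_t$ shows that $v_{tt}=v_t$.

By cyclicity of the trace, an inner product of monomials in $(g,\mathcal E_t)$ that involves $\mathcal E_t$ can be written as $\langle\mathcal E_t,\mathcal K\rangle$. By (6) and (1), its normalized limit is $v_t\sum\tau(\mathcal A)\tau(\mathcal B)$, summed over the factorizations $\mathcal K=\mathcal A*\mathcal E_t*\mathcal B$. This recursion lowers the number of occurrences of $\mathcal E_t$. Gaussian integration by parts gives the same recursion for $\sqrt{v_t}\,\mathcal G$, which proves the first claim.

For the last claim with $t\ge1$, take $j=t-1$ and $\mathcal K=\mathcal F_t$ in (6). Then $\partial\mathcal K=\mathfrak J_{t-1}$ is centered. For $t=0$, take $\mathcal K=-\mathcal X_\sigma$, so that $\partial\mathcal K=0$. ∎

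We have $\mathfrak Q^2=\frac{1-p}p\mathfrak I+(2-\frac1p)\mathfrak Q$ and $\mathfrak P=p(\mathfrak I-\mathfrak Q)$. Lemma 4 therefore gives
$$v_t=\frac{1-p}p\lim\frac1n\|\mathcal F_t\|_F^2,\qquad\hat w_t\to w_t .$$
Suppose also that $\operatorname{div}_{\mu_{w_t}}\psi_t=1$, and set $\bar q_t=\int\psi_t^2\,d\mu_{w_t}$. Lemma 4 and Gaussian integration by parts give
$$\tfrac1n\langle\mathcal E_t,\psi_t(\mathcal Y_t)\rangle\to v_t,\qquad\tfrac1n\langle\mathcal Y_t-\mathcal X_\star,\psi_t(\mathcal Y_t)\rangle\to w_t .$$
Since $\mathcal F_{t+1}=\mathcal E_t-\psi_t(\mathcal Y_t)$, we obtain
$$v_{t+1}=\frac{1-p}p(\bar q_t-v_t),\qquad\frac1n\|\hat{\mathcal X}_t-\mathcal X_\star\|_F^2\to w_t-\frac{w_t^2}{\bar q_t}.\tag{7}$$

These limits also hold for the fitted polynomials of Section 3.4. Compare them with the deterministic polynomials fitted to $\mu_{w_t}$. That measure has a density, so the fitting problem is strictly convex, and its solution is continuous in the moments. The iterates are polynomials in the fitted coefficients, whose tensor coefficients are expressions bounded by Lemma 1. By induction on $t$, the fitted coefficients converge to the deterministic ones, and the two sets of iterates differ by $o(1)$ in spectral norm.

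### E.2 Contraction

**Lemma 5.** *For every $w>0$,*
$$\sup_{\psi\ \text{odd polynomial}}\frac{(\operatorname{div}_{\mu_w}\psi)^2}{\int\psi^2d\mu_w}\ge\frac{(1-\rho)^2}w=\frac{1-d}w .$$

Fix $d'\in(d,p)$. Set $v_*=\sigma^2\frac{1-p}{p-d'}$ and $I=[\sigma^2,\sigma^2+\max\{v_0,v_*\}]$. The number $v_0$ does not depend on $D$, and the moments of $\mu_w$ are continuous in $w$. By Lemma 5 and compactness, for all large $D$, the minimum of the fitting problem for $\mu_w$ is at most $w/(1-d')$ for every $w\in I$.

Whenever $w_t\in I$, equation (7) therefore gives
$$v_{t+1}-v_*\le\frac{(1-p)d'}{p(1-d')}\,(v_t-v_*),\qquad w_t-\frac{w_t^2}{\bar q_t}\le d'w_t .$$
The factor in the first inequality is less than one, because $p>d'$. Hence $w_t$ stays in $I$, and $\limsup_tw_t\le\sigma^2(1-d')/(p-d')$, at a rate independent of $D$. Choosing $d'$ close to $d$ proves Theorem 3. ∎

## F Technical lemmas

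### F.1 Proof of Lemma 2

Since $k$ is fixed, it suffices to treat single blocks $W,W'$ and single frontal slices. We regard a block as an operator on $\mathbb R^n\otimes\mathbb R^n$. For $x,y\in\{1,2\}$, let $S_{xy}(W)$ be the matrix whose row index consists of output index $x$ and input index $y$. These four matrices are the two rearrangements and their transposes. Each has Hilbert–Schmidt norm at most $n\|W\|$.

*Part 1.* Acting on one index by a matrix $A$ multiplies each rearrangement by a matrix of norm $\|A\|$. Transposition permutes the four matrices $S_{xy}$.

*Part 2.* The trace of a block is $\operatorname{vec}(I)^\top S_{11}\operatorname{vec}(I)$. Each frontal slice of $nk\operatorname{ptr}\mathfrak W$ is a sum of $k$ matrices $\big(\sum_jW(i,j;i',j)\big)_{i,i'}$, and each of these is $S_{11}\operatorname{vec}(I)$ for some block. Both bounds follow from $\|\operatorname{vec}(I)\|=\sqrt n$.

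*Part 3.* Let $Z$ act on output index $x$, and $Z'$ on input index $y$. Up to transposing $Z$ or $Z'$, the matrix $S_{xy}$ of the expectation is $\mathbb E[Z\otimes Z']\,S_{xy}(W)$. The entries of $\mathbb E[Z\otimes Z']$ are those of an $n^2\times n^2$ cross-covariance matrix of norm at most $1/n$. So its Hilbert–Schmidt norm is at most one, and the claim follows.

*Part 4.* By (G3) and the symmetry between the two indices, we may take $Z=\Gamma\otimes I$, where $\Gamma$ has independent $\mathcal N(0,1/n)$ entries. Set $\iota_1(A)=A\otimes I$ and $\iota_2(A)=I\otimes A$. Define a linear map on $n\times n$ matrices by
$$\Phi^W_{xy}(A)=\tfrac1n\,\iota_x^*\big(W\iota_y(A)W^\top\big).$$
Since $\|\iota_x\|=\sqrt n$ between Frobenius norms, $\|\Phi^W_{xy}\|\le\|W\|^2$. The entries of $n\Phi^W_{xy}$ are a fixed permutation of those of $S_{xy}(W)S_{xy}(W)^\top$. Hence
$$\|\Phi^W_{xy}\|_{\rm HS}\le\|S_{xy}(W)\|\,\|W\|\le n\|\mathfrak W\|_\square\|\mathfrak W\| .$$
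For every matrix $B$ we have $\mathbb E[ZBZ^\top]=\frac1n\iota_2\iota_2^*(B)$. Therefore
$$\mathbb E\,\Phi^{WZW'}_{xy}=\Phi^W_{x2}\circ\Phi^{W'}_{2y}.$$
It follows that each rearrangement $S$ of $WZW'$ satisfies
$$\max\{\|\mathbb ESS^\top\|_{\rm HS},\|\mathbb ES^\top S\|_{\rm HS}\}\le b:=n^2\|\mathfrak W\|_\square\|\mathfrak W\|\|\mathfrak W'\|^2 .$$

Write $S=\sum_i\gamma_iS_i$ with independent standard Gaussian variables $\gamma_i$. Wick's formula gives
$$\mathbb E\|SS^\top\|_{\rm HS}^2=\|\mathbb ESS^\top\|_{\rm HS}^2+\|\mathbb ES^\top S\|_{\rm HS}^2+\sum_{i,j}\operatorname{tr}\big[(S_iS_j^\top)^2\big].$$
The last sum is at most $\sum_{i,j}\|S_iS_j^\top\|_{\rm HS}^2=\|\mathbb ES^\top S\|_{\rm HS}^2$. Thus $\mathbb E\|S\|^4\le3b^2$, which proves part 4. ∎

### F.2 Proof of Lemma 5

We use Voiculescu's formula for the free Fisher information (Mingo and Speicher, 2017, Chapter 8). Let $\mu$ have a bounded, compactly supported density $h$, and put $\xi(x)=2\,\mathrm{p.v.}\!\int\frac{h(y)}{x-y}dy$. Then, for every polynomial $\psi$,
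$$\operatorname{div}_\mu\psi=\int\psi\,\xi\,d\mu,\qquad J(h):=\int\xi^2d\mu=\frac{4\pi^2}3\int h^3 .$$
Taking $\psi$ linear with mean zero gives $J(h)\ge1/\operatorname{Var}(\mu)$.

Let $h$ now be the density of $\mu_w$. Then $\xi$ is odd, and odd polynomials are dense among the odd functions in $L^2(\mu_w)$. So the supremum in the lemma equals $J(h)$. Put $a=1-\rho$. We will find a part of $\mu_w$ that has mass $a$ and small variance.

Choose bounded points $\lambda_1(0)<\dots<\lambda_n(0)$ whose empirical law tends to $\mu_\star$. Arrange that a block $B$ of $b=\lfloor an\rfloor$ consecutive points lies in $[-1/n,1/n]$, and that $\min B/n$ converges. Run Dyson's Brownian motion
$$d\lambda_i=\frac{dW_i}{\sqrt n}+\frac1n\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j}.$$
The points keep their order, and their empirical law at time $w$ converges to $\mu_w$, together with its moments (Anderson, Guionnet and Zeitouni, 2010, Sections 4.3 and 5.4).

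Let $\bar\lambda$ be the average over $B$, and set $V=\sum_{i\in B}(\lambda_i-\bar\lambda)^2$. By Itô's formula, the drift of $V$ is
$$\frac{b-1}n+\frac{b(b-1)}n+\frac2n\sum_{j\notin B}\sum_{i\in B}(\lambda_i-\bar\lambda)\Big(\frac1{\lambda_i-\lambda_j}-\frac1{\bar\lambda-\lambda_j}\Big).$$
Every term in the double sum is nonpositive, because $x\mapsto1/(x-\lambda_j)$ decreases on the interval spanned by the block. Localization and Fatou's lemma give $\mathbb EV(w)\le V(0)+b^2w/n$.

The empirical law of the block converges to the normalized restriction of $\mu_w$ between two quantiles. This limit has a density $h_B\le h/a$, and by Fatou's lemma its variance is at most $aw$. Therefore
$$J(h)\ge a^3J(h_B)\ge\frac{a^3}{aw}=\frac{(1-\rho)^2}w .\qquad∎$$

### F.3 Proof of Proposition 1

*Item 1.* The off-diagonal blocks of $\mathfrak P-p\mathfrak I$ vanish. The first rearrangement of block $(l,l)$ is $\Omega^{(l)}-p\mathbf 1\mathbf 1^\top$ padded with zeros. The second has at most one nonzero entry in each row and column, so its norm is at most one.

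In the example, the singular values of $\Omega^{(l)}-p\mathbf 1\mathbf 1^\top$ are the moduli of the sums
$$\sum_{x\bmod n}\big(\mathbf 1\{x^2\bmod n<pn\}-p\big)e^{2\pi\mathrm i\,hx/n},\qquad h=0,\dots,n-1.$$
Expand the indicator of the interval in characters, whose coefficients have absolute sum $O(\log n)$. Quadratic Gauss sums have modulus $\sqrt n$, so these sums are $O(\sqrt n\log n)$.

*Item 2.* Put $\zeta_j=f(\xi_j)-\nu(f)$. The rearrangements of block $(l,l')$ are
$$\sum_j\zeta_j\,B_j^{(l)}\otimes B_j^{(l')}\qquad\text{and}\qquad\sum_j\zeta_j\,B_j^{(l)}\otimes B_j^{(l')\top}.$$
The summands are independent, centered and bounded. Completeness of the basis gives $\sum_jB_j^{(l)}B_j^{(l)\top}=\sum_jB_j^{(l)\top}B_j^{(l)}=nI$. Since $\|B_j^{(l')}\|\le1$, the matrix variance of each sum is $O(n)$. The matrix Bernstein inequality gives $\|f(\mathfrak D)-\nu(f)\mathfrak I\|_\square=O(\sqrt{\log n/n})$ with probability tending to one.

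*Item 3.* Apply item 2 in a Haar-distributed basis. Then replace the $\xi_j$ by the given eigenvalues, arranged in the same order. By invariance of Haar measure, the resulting operator has the required law. Both empirical spectral laws converge to $\nu$, so the replacement changes $f(\mathfrak D)$ by $o(\sqrt N)=o(n)$ in Hilbert–Schmidt norm. It therefore changes $f(\mathfrak D)$ by $o(1)$ in the norm $\|\cdot\|_\square$. ∎
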